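# Linear estimates for trajectories of differential inclusions with Hölder time dependence and HJB equations with tame state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the differential inclusion $\dot x\in F(t,x)$, with $F$ bounded and Lipschitz in $x$, under a state constraint $x(t)\in\Omega$ and the classical inward pointing condition. The set $\Omega$ is assumed to be *tame*, a class which includes all semialgebraic and subanalytic Lipschitz domains, convex bodies and their exteriors. Suppose that $F$ is Hölder continuous in $t$ with any exponent or, more generally, has a concave time modulus decaying faster than every power of $1/|\ln r|$. We prove that a trajectory violating the constraint by $\varepsilon$ lies within $O(\varepsilon)$ in $\mathbf L^\infty$, and within $O(\varepsilon|\ln\varepsilon|^k)$ in $W^{1,1}$ for some $k$, of a feasible one, locally uniformly in the initial state. For every other concave modulus the linear estimate fails in the exterior of a convex polyhedral cone of sufficiently high dimension. The same threshold governs the local Lipschitz continuity of the Value Function of the Bolza Problem. For compact tame sets, under outward pointing and the usual convexity and terminal hypotheses, we also characterize the Value Function by the Hamilton–Jacobi–Bellman equation.

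**Mathematics Subject Classification.** 34A60, 49J52, 49L25, 93C15.

**Keywords.** Differential inclusion, State constraints, Neighboring feasible trajectories, Dini conditions, Hamilton–Jacobi–Bellman equation.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be closed. We call *$F$-trajectory* an absolutely continuous solution of
$$\dot x\in F(t,x),\tag{DI}$$
and we call it *feasible* if it takes its values in $\Omega$. Much of state constrained optimal control rests on the following question.

**Q:** Let $x^*$ be an $F$-trajectory, let $x_0\in\Omega$, and set $\varepsilon\doteq|x_0-x^*(0)|+\max_t\operatorname{dist}(x^*(t),\Omega)$. Is there a feasible $F$-trajectory $x$ with $x(0)=x_0$ and
$$\|x-x^*\|_{\mathbf L^\infty([0,T])}\le K\varepsilon\,?\tag{1.1}$$

Assume that $F$ is Lipschitz in $x$ and satisfies Soner's inward pointing condition [18]. If $\partial\Omega$ is smooth, measurability in $t$ suffices for (1.1) [14]. For a general closed set, Bettiol, Frankowska and Vinter [6] proved (1.1) when $F$ is absolutely continuous from the left in $t$, and showed that continuity is not enough. Bettiol and Vinter [8] then treated dynamics of bounded variation in $t$. To our knowledge this is the weakest time regularity under which (1.1) has been obtained for sets with re-entrant corners, unless the pointing condition is strengthened as in [13]. It excludes, for instance, coefficients driven by a Brownian path.

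More is known for special corners. For convex constraints and autonomous dynamics there is a sharp $W^{1,1}$ estimate of order $\varepsilon|\ln\varepsilon|$ [3, 4, 9]; see [5, 7] for related results with time dependent data. Facchi and Hoehener [11] considered transversal intersections of smooth sets, with $F$ measurable in $t$. For a fixed feasible $x^*$ they obtained estimates of order $\varepsilon^\beta$, $\beta<1$, and deduced a uniqueness theorem for the Hamilton–Jacobi–Bellman equation. Their work shows that the geometry of $\Omega$ can compensate for rough dependence on time.

We determine how far this compensation goes for the linear estimate, on a class of sets that we call *tame*. It contains the sets of [11], convex bodies and their exteriors, and every polyhedral, semialgebraic or subanalytic set on which the pointing condition can hold. Let $\omega$ be a concave modulus of continuity. Our main result is that (1.1) holds for all tame sets in all dimensions, and all $F$ as above with time modulus $\omega$, **if and only if**
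$$\lim_{r\to0+}\omega(r)\,|\ln r|^k=0\qquad\text{for every }k\in\mathbb N.\tag{1.2}$$
Here $F$ is bounded and $x_0$ ranges over a bounded set. In particular, every Hölder exponent is sufficient. Under (1.2) we also obtain a $W^{1,1}$ estimate which is linear up to a power of $|\ln\varepsilon|$.

Tameness cannot be dropped: for general Lipschitz domains no modulus with $\omega(r)/r\to\infty$ is sufficient (Remark 4.1). Our results do not cover merely measurable dynamics, so they do not contain those of [11].

The proof combines two known constructions. The first, used in [6, 8, 18], pushes inward for a time $\delta$ and then follows $x^*$ with delay $\delta$. It works for any geometry, but creates an error of order $\omega(\delta)\gg\delta$. The second, used in [4, 9, 11], takes a convex combination of $x^*$ with an inward trajectory. It tolerates rough time dependence, but relies on convexity of the constraint.

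We regard the second construction as a long delay carrying a small weight, and we distribute a mean delay $\delta$ over several past times. Tameness allows us to choose these times so that the constraint is almost preserved, while only polylogarithmically many of them are used at each scale.

Section 2 introduces tame sets. The estimates are proved in Sect. 3, and the necessity of (1.2) in Sect. 4. Section 5 contains the applications to the Value Function.

## 2. Preliminaries

### 2.1. Basic notations and tools

We write $B$ for the open unit ball, $B(x,r)=x+rB$, and $S^{n-1}=\partial B$. The Clarke normal cone is denoted by $N_\Omega(x)$ and the Clarke gradient by $\partial\Phi(x)$; see [10]. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty[\to[0,\infty[$ with $\omega(0)=0$. We set $\ell(r)\doteq1+|\ln r|$ and consider the conditions
$$\int_0^1\omega(r)\,\ell(r)^k\,\frac{dr}r<\infty.\tag{$D_k$}$$
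Property (1.2) holds if and only if $(D_k)$ holds for all $k$. One implication is clear; for the other, bound the integral over $[r,\sqrt r]$ from below by monotonicity.

We use two classical results (see [1, 12]).

*Filippov's theorem.* Let $F$ satisfy (A1)–(A4) below and let $y$ be absolutely continuous. For every $x_0$ there is an $F$-trajectory $x$ with $x(t_0)=x_0$ such that, for all $t\ge t_0$,
$$|x_0-y(t_0)|+\int_{t_0}^t|\dot x-\dot y|\le e^{L(t-t_0)}\Big(|x_0-y(t_0)|+\int_{t_0}^t\operatorname{dist}\big(\dot y,F(s,y)\big)\,ds\Big).$$

*Aumann's theorem.* Let $G$ be a bounded measurable multifunction on an interval, with nonempty compact values. Every measurable selection of $\operatorname{co}G$ has the same integral as some measurable selection of $G$.

### 2.2. Tame sets

**Definition.** A Lipschitz function $\varphi$ on a closed ball $D\subset\mathbb R^m$ is *tame* if, for every $\eta>0$, there are finitely many sets $C_1,\dots,C_N$ with union $D$ and vectors $p_1,\dots,p_N$ such that
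$$|\varphi(y)-\varphi(x)-\langle p_i,y-x\rangle|\le\eta|y-x|\qquad\text{for all }x,y\in C_i.\tag{2.1}$$
A closed set $\Omega$ is *tame* if near each boundary point it coincides, in suitable orthonormal coordinates, with the epigraph of a tame function.

No regularity is required of the $C_i$, and they can be taken closed and nonempty. The notion is wider than the o-minimal one bearing the same name.

**Proposition 2.1.** *Linear combinations, maxima and minima of finitely many tame functions are tame. Moreover, $\varphi$ is tame on $D$ in each of the following cases:*

- (a) *$\varphi$ is $C^1$ near $D$;*
- (b) *$\varphi$ is convex and finite near $D$;*
- (c) *$\varphi$ is Lipschitz and definable in an o-minimal structure on the real field.*

*Proof.* For linear combinations, intersect the coverings. For maxima and minima, split $D$ according to which function is selected. In case (a), use convex pieces of small diameter.

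In case (b), choose a subgradient $p(x)$ at each point and cover the bounded set $p(D)$ by finitely many balls $B(p_i,\eta)$. Let $C_i=\{x\mid p(x)\in B(p_i,\eta)\}$. Then (2.1) follows from
$$\langle p(x),y-x\rangle\le\varphi(y)-\varphi(x)\le\langle p(y),y-x\rangle.$$

In case (c) we use a theorem of Kurdyka and Parusiński [16]: there is a constant $c_m$ such that every bounded definable subset of $\mathbb R^m$ is a finite union of sets within each of which any two points $x,y$ are joined by an arc of length at most $c_m|x-y|$. By cell decomposition, $\varphi$ is $C^1$ on a definable open dense subset of $D$. Split this subset into finitely many definable sets on which $\nabla\varphi$ oscillates by at most $\eta/c_m$, and apply the theorem to each. Integration along the arcs gives (2.1) on the resulting pieces, hence on their closures, which cover $D$. $\square$

Thus closed convex sets with nonempty interior are tame, and so are the closures of their complements. The same is true of sets defined by finitely many $C^1$ inequalities with independent active gradients, since they are locally epigraphs of maxima of $C^1$ functions.

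Condition (A5) below implies that the Clarke tangent cones of $\Omega$ have nonempty interior, so $\Omega$ is locally a Lipschitz epigraph [17]. Hence *every closed semialgebraic, subanalytic or definable set satisfying* (A5) *is tame*.

## 3. A neighboring feasible trajectories theorem

We impose the following hypotheses on $F:[0,T]\times\mathbb R^n\rightsquigarrow\mathbb R^n$. Without loss of generality $L,M\ge1$ and $0<\rho\le1$.

- **(A1)** The values of $F$ are nonempty and closed.
- **(A2)** $F(\cdot,x)$ is measurable for each $x$.
- **(A3)** $F(t,\cdot)$ is $L$-Lipschitz for each $t$.
- **(A4)** $F(t,x)\subset M\overline B$ for all $(t,x)$.
- **(A5)** For each $(t,x)\in[0,T]\times\partial\Omega$ there is $v\in\operatorname{co}F(t,x)$ with $\langle\xi,v\rangle\le-\rho$ for all $\xi\in N_\Omega(x)\cap S^{n-1}$.
- **(A6)** There are a modulus $\omega$ and a nondecreasing function $\zeta:[0,T]\to\mathbb R$ such that, for all $x$ and $s\le t$,
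$$F(s,x)\subset F(t,x)+\big(\omega(t-s)+\zeta(t)-\zeta(s)\big)\overline B.$$

The function $\zeta$ allows for an additional, possibly discontinuous, dependence of bounded variation.

**Theorem 3.1.** *Let $\Omega$ be tame, assume* (A1)–(A6), *and let $r_0>0$. There is an integer $k$, depending only on $\Omega,r_0,T,L,M,\rho$, such that if $\omega$ satisfies $(D_k)$, then the following holds for some $K>0$.*

*Let $t_0\in[0,T[$, let $x^*$ be an $F$-trajectory on $[t_0,T]$, let $x_0\in\Omega\cap r_0\overline B$, and let $\varepsilon>0$ satisfy*
$$\varepsilon\ge|x_0-x^*(t_0)|+\max_t\operatorname{dist}(x^*(t),\Omega).$$
*Then there is an $F$-trajectory $x$ with $x(t_0)=x_0$ and $x(t)\in\operatorname{Int}\Omega$ for $t\in\,]t_0,T]$, such that*
$$\|x-x^*\|_{\mathbf L^\infty}\le K\varepsilon,\qquad\|\dot x-\dot x^*\|_{\mathbf L^1}\le K\varepsilon\,\ell(\varepsilon)^{k+1}.\tag{3.1}$$

*Remark 3.1.* Under (1.2), and in particular for $\omega(r)=Cr^\alpha$, the condition $(D_k)$ holds whatever $k$ is. We do not claim that the integer $k$ produced by the proof is optimal.

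We begin with a lemma on functions of one variable, which selects the past times and their weights. Later, $d_i(t)$ will measure the distance from $x^*(t)$ to the piece $C_i$.

**Lemma 3.2.** *Let $N,R$ be positive integers, $\delta\in\,]0,1]$ and $0<t_1-t_0\le1$. Let $d_1,\dots,d_N$ be nonnegative $1$-Lipschitz functions on $[t_0,t_1]$. There are finitely many points $s_j\in[t_0,t_1[$ and functions $\kappa_j\ge0$, vanishing outside $[s_j,t_1[$ and Lipschitz and nonincreasing on $[s_j,\infty[$, with the following properties. Here $t\in[t_0,t_1]$, and $C$ depends only on $N$ and $R$.*

- (i) *$\sum_j\kappa_j(t)(t-s_j)\le\delta$, and the set $X$ where the inequality is strict has measure $|X|\le C\delta\,\ell(\delta)^N$.*
- (ii) *$\kappa(t)\doteq\sum_j\kappa_j(t)\le(N+1)/R$.*
- (iii) *If $d_i(t)\le\delta$, then $\sum_j\kappa_j(t)\,(d_i(s_j)+\delta)\le(N+1)\delta/R$.*
- (iv) *There are at most $C\ell(\delta)^N$ indices $j$. For $r\in[\delta,1]$, at most $C\ell(r)^N$ of them satisfy $\kappa_j(s_j+r)>0$.*

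*Proof.* **1.** We construct a finite tree. Each node is an interval $J=[\alpha_J,\beta_J[$ together with a set $I_J\subset\{1,\dots,N\}$ such that
$$d_i>\delta\ \text{ on }J\qquad\text{for all }i\notin I_J.\tag{3.2}$$
The root is $[t_0,t_1[$ with all the indices.

Given a node $J$, put $w(t)\doteq\delta+\max_{i\in I_J}d_i(t)$, with $\max\emptyset=0$. We select a point of $J$ by a halving procedure, as in Hofer's lemma [15]. Let $\sigma_0=\alpha_J$, and write $w_l=w(\sigma_l)$. If $w_l\ge8\delta$ and $w$ takes the value $w_l/2$ on $[\sigma_l,\sigma_l+Rw_l]\cap J$, let $\sigma_{l+1}$ be the first point where it does. Otherwise stop. The procedure stops at some $l=m$, and we set $s_J\doteq\sigma_m$ and $w_J\doteq w_m$.

Consider the intervals $K_l=[\sigma_l,\sigma_{l+1}[$ for $l<m$ and, only if $w_J\ge8\delta$, also $K_m=[s_J,s_J+Rw_J[\,\cap J$. Each of them satisfies
$$|K_l|\le Rw_l,\qquad w_l\ge8\delta,\qquad w\ge w_l/2\ \text{ on }K_l.$$
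Divide each $K_l$ into $8R$ equal half-open intervals. These are the children of $J$.

A child $J'\subset K_l$ has length at most $w_l/8$. At its left endpoint, some $i\in I_J$ satisfies $d_i\ge w_l/2-\delta$. Hence $d_i\ge3w_l/8-\delta\ge2\delta$ on $J'$, and we may set $I_{J'}=I_J\setminus\{i\}$. A node with $I_J=\emptyset$ has no children. Thus the tree has at most $N+1$ generations.

**2.** For $l<m$ we have $w_l/2\le\sigma_{l+1}-\sigma_l\le1$. Since $w_l=2^{-l}w_0$, for $r\in\,]0,1]$ at most $2\ell(r)$ indices $l\le m$ satisfy $w_l\ge8r$. Therefore a node has at most $16R\,\ell(\delta)$ children, and at most $16R\,\ell(r)$ children of length at least $r$. It follows that the tree has at most $C\ell(\delta)^N$ nodes, of which at most $C\ell(r)^N$ have length at least $r$.

**3.** The family in the statement is indexed by the nodes. Define
$$a_J(t)\doteq\min\Big\{1,\frac{(t-s_J)_+}{Rw_J}\Big\},\qquad c_J(t)\doteq\min\Big\{1,\frac{(\beta_J-t)_+}\delta\Big\},\qquad\chi_J\doteq\prod_{J'}(1-a_{J'}),$$
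where $J'$ runs over the strict ancestors of $J$. Let $\kappa_J(t)=0$ for $t<s_J$, and
$$\kappa_J(t)\doteq\frac{\delta\,\chi_J(t)\,c_J(t)}{\max\{Rw_J,\ t-s_J\}}\qquad\text{for }t\ge s_J.$$
This function is Lipschitz and nonincreasing on $[s_J,\infty[$, and it vanishes outside $J$. So Step 2 gives (iv).

The nodes containing a given $t<t_1$ form a chain with at most $N+1$ elements, and $\kappa_J\le\delta/(Rw_J)$. Since $w_J\ge\delta$, we get (ii). If $t\in J$ and $d_i(t)\le\delta$, then $i\in I_J$ by (3.2). Hence $w_J\ge d_i(s_J)+\delta$, which gives (iii).

Finally, $\kappa_J(t)(t-s_J)=\delta\,\chi_Ja_Jc_J$, and by telescoping
$$\sum_{J\ni t}\chi_J(t)a_J(t)=1-\prod_{J\ni t}(1-a_J(t)).$$
This proves the inequality in (i). Let $J$ be the last node of the chain. As $t$ lies in no child of $J$, either $a_J(t)=1$, or $w_J<8\delta$ and $t\in[s_J,s_J+8R\delta[$. Thus equality holds in (i) outside the union, over all nodes, of the intervals $[s_J,s_J+8R\delta]$ and $[\beta_J-\delta,\beta_J]$. This bounds $|X|$. $\square$

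The next lemma shows that, for these particular weights, a tame function behaves almost as if it were convex.

**Lemma 3.3.** *Let $\Phi$ be tame on a closed ball $D\subset\mathbb R^n$, and let $\alpha>0$. There are integers $N$ and $R\ge2(N+1)$ with the following property. Let $\delta\in\,]0,1]$ and $0<t_1-t_0\le1$, and let $x^*:[t_0,t_1]\to\mathbb R^n$ be $M$-Lipschitz with $x^*(t)+M\delta\overline B\subset D$ for all $t$. Then the functions $d_i$ in Lemma 3.2 can be chosen so that*
$$Z(t)\doteq x^*(t)+\sum_j\kappa_j(t)\big(x^*(s_j)-x^*(t)\big)\tag{3.3}$$
*satisfies $\Phi(Z(t))\le\max_s\Phi(x^*(s))+\alpha\delta$ for all $t$.*

*Proof.* Take closed sets $C_1,\dots,C_N$ and vectors $p_i$ as in (2.1), with $\eta=\alpha/(4M)$. Put $A\doteq\operatorname{Lip}\Phi+\eta+\max_i|p_i|$, and choose $R\ge2(N+1)$ with $AM(N+1)/R\le\alpha/2$. Let
$$d_i(t)\doteq\operatorname{dist}(x^*(t),C_i)/M,\qquad\Phi^*\doteq\max_s\Phi(x^*(s)).$$

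Fix $t$ and set $\Delta=Z(t)-x^*(t)$, so that $|\Delta|\le M\delta$ by (i). Consider $\psi(u)\doteq\Phi(x^*(t)+u\Delta)$ on $[0,1]$. Almost every $u$ is a point of differentiability of $\psi$ and, for some $i$, a nonisolated point of the set $\{u'\mid x^*(t)+u'\Delta\in C_i\}$. For such $u$ and $i$, (2.1) gives
$$\psi'(u)\le\langle p_i,\Delta\rangle+\eta M\delta.$$
Moreover $y\doteq x^*(t)+u\Delta$ belongs to $C_i$, so $d_i(t)\le\delta$.

For $s_j\le t$, let $y_j$ be a point of $C_i$ nearest to $x^*(s_j)$. The vectors $y_j-y$ and $x^*(s_j)-x^*(t)$ differ by at most $M(d_i(s_j)+\delta)$. Applying (2.1) to $y$ and $y_j$, we obtain
$$\langle p_i,x^*(s_j)-x^*(t)\rangle\le\Phi^*-\psi(u)+\eta M(t-s_j)+AM\,(d_i(s_j)+\delta).$$
Multiply by $\kappa_j(t)$, sum over $j$, and use (i) and (iii). This gives
$$\psi'(u)\le\kappa(t)\,(\Phi^*-\psi(u))+\alpha\delta\qquad\text{for a.e. }u.$$
Since $\psi(0)\le\Phi^*$, we conclude that $\psi(1)\le\Phi^*+\alpha\delta$. $\square$

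We can now prove a local version of the theorem. Set $\tilde\zeta(t)\doteq\zeta(t)+LMt$.

**Lemma 3.4.** *Let $\Omega$ be tame, assume* (A1)–(A6), *and let $z\in\partial\Omega$. There are $r_z>0$ and $N=N_z$, depending only on $\Omega,z,L,M,\rho$, such that under $(D_N)$ the following holds for some $T_z,\varepsilon_z,K_z>0$.*

*Let $0<\varepsilon\le\varepsilon_z$, and let $t_0<t_1$ satisfy $\tilde\zeta(t_1-)-\tilde\zeta(t_0+)\le T_z$. Let $x^*$ be an $F$-trajectory on $[t_0,t_1]$ with $x^*(t_0)\in\Omega\cap B(z,r_z/2)$ and $\operatorname{dist}(x^*(t),\Omega)\le\varepsilon$ for all $t$. Then some $F$-trajectory $x$ with $x(t_0)=x^*(t_0)$ lies in $\operatorname{Int}\Omega$ on $]t_0,t_1]$ and satisfies* (3.1) *on $[t_0,t_1]$, with $K=K_z$ and $k=N$.*

*Proof.* **1. Choice of constants.** Near $z$ we have $\Omega=\{\Phi\le0\}$, where $\Phi(x)=\varphi(x_1,\dots,x_{n-1})-x_n$ is tame, with Lipschitz constant $\Lambda\ge1$. The elements of $\partial\Phi(z)$ belong to $N_\Omega(z)$ and have norm at least one.

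By (A3), (A5) and the upper semicontinuity of $\partial\Phi$, for $r_z$ small the compact convex set
$$\mathcal C\doteq\big\{v\in M\overline B\ \big|\ \langle\xi,v\rangle\le-\rho/2\ \text{ for all }\xi\in\partial\Phi(x'),\ x'\in B(z,r_z)\big\}$$
meets $\operatorname{co}F(t,x)$ for all $t$ and all $x\in B(z,r_z)$. By Lebourg's mean value theorem,
$$\Phi(x+\sigma v)\le\Phi(x)-\sigma\rho/2\qquad\text{if }v\in\mathcal C,\ \sigma\ge0,\ \text{and }x,\,x+\sigma v\in B(z,r_z).\tag{3.4}$$

Take $N,R$ from Lemma 3.3 with $D=\overline{B(z,r_z)}$ and $\alpha=\rho/8$. Below, $C$ denotes constants depending only on $N$ and $R$. Set
$$\theta\doteq\frac\rho{24\Lambda},\qquad\delta\doteq\frac{8\Lambda}\rho\,\varepsilon.$$
We choose $T_z\le1/6$ so that $10MT_z\le r_z$ and $3LMT_ze^{LT_z}\le\theta$, and so that the last inequality in (3.9) below holds. We then choose $\varepsilon_z$ so that $\delta\le T_z$.

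Note that $t_1-t_0\le T_z$. All points at which $\Phi$ is evaluated below lie within $3M\delta$ of the range of $x^*$, hence in $B(z,r_z)$. In particular, $\Phi(x^*(t))\le\Lambda\varepsilon=\rho\delta/8$.

**2. An interior arc.** Write $G(\tau)\doteq F(\tau,x^*(\tau))$ and $b(\tau)\doteq\min\{\tau-t_0,\delta\}$. Let $v(\tau)$ be a measurable selection of $\mathcal C\cap\operatorname{co}G(\tau)$, and put
$$y(\tau)\doteq x^*(t_0)+\int_{t_0}^\tau v\qquad\text{for }\tau\le\min\{t_0+\delta,t_1\}.$$

If $t_1>t_0+\delta$, let $\bar v\in\mathcal C$ be the mean of $v$ on $[t_0,t_0+\delta]$. Take $Z$ from Lemma 3.3, and define
$$\Theta(t)\doteq t+\delta-\sum_j\kappa_j(t)(t-s_j).$$
Both $Z$ and $\Theta$ are Lipschitz. With sums taken over $s_j<t$, we have almost everywhere
$$\dot Z=(1-\kappa)\,\dot x^*(t)+\sum_j|\dot\kappa_j|\int_{s_j}^t\dot x^*(\sigma)\,d\sigma,\qquad\dot\Theta=(1-\kappa)+\sum_j|\dot\kappa_j|\,(t-s_j).\tag{3.5}$$
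Thus $\dot\Theta\ge1/2$. Furthermore $t\le\Theta(t)\le t+\delta$, $\Theta(t_0)=t_0+\delta$, and $\Theta(t)=t$ outside $X$. Let $\bar t\doteq\Theta^{-1}(t_1)$, and continue $y$ by
$$y(\Theta(t))\doteq Z(t)+\delta\bar v,\qquad t\in[t_0,\bar t\,].$$

By (3.4) and Lemma 3.3, $\Phi(y(\Theta(t)))\le\rho\delta/8+\rho\delta/8-\rho\delta/2$. Also,
$$|Z(t)-x^*(\Theta(t))|\le M(t+\delta-\Theta(t))+M(\Theta(t)-t)=M\delta.$$
Using (3.4) on the initial interval as well, we obtain in all cases
$$\Phi(y(\tau))\le-\frac\rho4\,b(\tau),\qquad|y(\tau)-x^*(\tau)|\le2M\,b(\tau),\qquad\tau\in[t_0,t_1].\tag{3.6}$$

**3. The velocity defect.** Put $\lambda(\tau)=1$ if $\tau\le t_0+\delta$ or $\tau\in X$, and $\lambda(\tau)=\kappa(\tau)$ otherwise. Let $u(\tau)$ be the projection of $\dot y(\tau)$ onto the compact convex set
$$(1-\lambda(\tau))\,\dot x^*(\tau)+\lambda(\tau)\operatorname{co}G(\tau).$$
We claim that
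$$\int_{t_0}^\tau|\dot y-u|\le\theta\,b(\tau)\quad\text{for all }\tau,\qquad\int_{t_0}^{t_1}\lambda\le C\delta\,\ell(\delta)^{N+1}.\tag{3.7}$$
Since $u=\dot y$ up to time $t_0+\delta$, we may assume $t_1>t_0+\delta$. The second bound follows from (i) and (iv), because $\kappa_j(t)\le\min\{1,\delta/(t-s_j)\}$ for $t>s_j$.

For the first bound, (A3), (A4) and (A6) give, for almost every $\sigma$ and all $\tau\ge\sigma$,
$$\operatorname{dist}(\dot x^*(\sigma),G(\tau))\le e(\sigma,\tau)\doteq\tilde\zeta(\tau)-\tilde\zeta(\sigma)+\omega(\tau-\sigma).$$
By (3.5), $\dot y(\Theta(t))=\dot Z(t)/\dot\Theta(t)$ is an average of velocities $\dot x^*(\sigma)$ with $\sigma\le t$. For almost every $t\notin X$ we have $\Theta(t)=t$ and $\dot\Theta(t)=1$, so this average gives the weight $1-\kappa(t)$ to the current velocity. Convexity of the distance to $\operatorname{co}G$ and the substitution $\tau=\Theta(t)$ therefore yield
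$$\int_{t_0+\delta}^{t_1}|\dot y-u|\,d\tau\le\int_{t_0}^{\bar t}\Big[(1-\kappa)\,e(t,\Theta(t))+\sum_j|\dot\kappa_j|\int_{s_j}^te(\sigma,\Theta(t))\,d\sigma\Big]dt.\tag{3.8}$$

The terms of the integrand which involve $\tilde\zeta$ add up to the derivative of the Lipschitz function
$$Q(t)\doteq\int_t^{\Theta(t)}\tilde\zeta+\sum_j\kappa_j(t)\int_{s_j}^t\tilde\zeta.$$
By the definition of $\Theta$, the number $Q(t)/\delta$ is an average of values of $\tilde\zeta$ on $]t_0,t_1[$. So these terms contribute at most $\delta T_z$.

The terms which involve $\omega$ contribute at most
$$\omega(\delta)\,|X|+\sum_j\int_{s_j}^{t_1}|\dot\kappa_j(t)|\,(t-s_j)\,\omega(t-s_j+\delta)\,dt.$$
In the $j$-th integral, the range $t-s_j\le\delta$ gives at most $\delta\,\omega(2\delta)$. For $r=2^p\delta\le T_z$ with $p\ge0$, the range $r\le t-s_j\le2r$ gives at most
$$\kappa_j(s_j+r)\,2r\,\omega(3r)\le2\delta\,\omega(3r).$$
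By (iv), this last contribution is nonzero for at most $C\ell(r)^N$ indices. Summing over $j$ and $p$, and comparing the sum with an integral, we find
$$\int_{t_0+\delta}^{t_1}|\dot y-u|\le\delta\Big(T_z+C\int_0^{6T_z}\omega(r)\,\ell(r)^N\frac{dr}r\Big)\le\theta\delta.\tag{3.9}$$
The last inequality holds for small $T_z$ by $(D_N)$. This proves (3.7).

**4. Construction of the trajectory.** The pair $(u(\tau),2M\lambda(\tau))$ belongs to the convex hull of
$$\{(f,c)\mid f\in G(\tau),\ |f-\dot x^*(\tau)|\le c\le2M\}.$$
Divide $]t_0,t_1]$ into intervals $]\tau',\tau'']$, accumulating only at $t_0$, such that $2M(\tau''-\tau')\le\theta\,b(\tau')$. Applying Aumann's theorem on each of them, we obtain a measurable selection $f$ of $G$ with
$$\Big|\int_{t_0}^\tau(f-u)\Big|\le\theta\,b(\tau),\qquad\|f-\dot x^*\|_{\mathbf L^1}\le2M\int_{t_0}^{t_1}\lambda.$$

Let $\tilde y(\tau)\doteq x^*(t_0)+\int_{t_0}^\tau f$. Then $|\tilde y-y|\le2\theta b$ by (3.7). Hence (3.6) gives $\operatorname{dist}(f(\tau),F(\tau,\tilde y(\tau)))\le3LM\,b(\tau)$. By Filippov's theorem and the choice of $T_z$, there is an $F$-trajectory $x$ starting at $x^*(t_0)$ with $\int_{t_0}^\tau|\dot x-f|\le\theta\,b(\tau)$.

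Consequently $|x-y|\le3\theta b$, and
$$\Phi(x(\tau))\le-\frac\rho8\,b(\tau),\qquad|x-x^*|\le3M\delta,\qquad\|\dot x-\dot x^*\|_{\mathbf L^1}\le CM\delta\,\ell(\delta)^{N+1}.$$
Since $\delta$ is a fixed multiple of $\varepsilon$, the lemma follows. $\square$

*Proof of Theorem 3.1.* **1.** Every trajectory issuing from $x_0$ stays in $\mathcal B\doteq(r_0+MT)\overline B$. Cover $\partial\Omega\cap\mathcal B$ by finitely many balls $B(z,r_z/2)$, and let $k$ be the largest of the corresponding $N_z$.

The rest of $\Omega\cap\mathcal B$ is a compact subset of $\operatorname{Int}\Omega$. Trajectories starting there remain interior for a uniform time and need no correction. Hence the conclusion of Lemma 3.4 holds for all starting points in $\Omega\cap\mathcal B$, with exponent $k$ and common constants $\bar T,\bar K$ and $\bar\varepsilon\le1$.

Cut $[t_0,T]$ at the points where $\tilde\zeta$ crosses a multiple of $\bar T$. We obtain $t_0<\dots<t_\nu=T$ with $\tilde\zeta(t_{i+1}-)-\tilde\zeta(t_i+)\le\bar T$, where $\nu$ is bounded independently of $t_0$.

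**2.** Suppose that $x$ has been constructed up to $t_i$, with $x(t_i)\in\Omega$ and $|x(t_i)-x^*(t_i)|\le K_i\varepsilon$. Here $K_0=1$. Filippov's theorem gives a trajectory on $[t_i,t_{i+1}]$ which starts at $x(t_i)$ and is within $e^{LT}K_i\varepsilon$ of $x^*$, in both senses appearing in (3.1). Its distance from $\Omega$ is at most $\varepsilon_i\doteq(1+e^{LT}K_i)\varepsilon$.

If $\varepsilon_i\le\bar\varepsilon$, Step 1 extends $x$ to $[t_i,t_{i+1}]$, with $K_{i+1}=(1+\bar K)(1+e^{LT}K_i)$. After $\nu$ steps we obtain (3.1), for all $\varepsilon$ below a fixed $\varepsilon^*>0$.

**3.** Let $\varepsilon\ge\varepsilon^*$. Refine the partition so that its mesh is at most $\bar\varepsilon/M$. On each interval, apply Step 1 to an arbitrary trajectory issuing from the current point. This produces a trajectory from $x_0$ which is interior for $t>t_0$. It satisfies (3.1) as soon as $K\ge1+2MT/\varepsilon^*$. $\square$

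## 4. Necessity of the condition on the modulus

Consider the exterior of a convex polyhedral cone,
$$\Gamma_n\doteq\{x\in\mathbb R^n\mid x_n\le|x_1|+\dots+|x_{n-1}|\}.$$
This set is tame. We show that the linear estimate on $\Gamma_n$ requires $(D_{n-3})$, even for one fixed feasible reference trajectory.

**Theorem 4.1.** *Let $n\ge3$, and let $\omega$ be a modulus for which $(D_{n-3})$ fails. There are $T>0$ and a convex valued multifunction $F=F(t)$ satisfying* (A1)–(A5) *for $\Omega=\Gamma_n$, with Hausdorff distance $d_H(F(t),F(s))\le\omega(|t-s|)$, such that the following holds.*

*There are a feasible trajectory $x^*$ with $x^*(0)\in\operatorname{Int}\Omega$ and positive numbers $\varepsilon_i\to0$ such that, for all large $i$, every feasible trajectory $x$ with $x(0)=x^*(0)+(0,\dots,0,\varepsilon_i)$ satisfies*
$$|x(T)-x^*(T)|+\int_0^T\min\{1,|x-x^*|\}\,dt\ \ge\ i\,\varepsilon_i.\tag{4.1}$$

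In this section $k\doteq n-2$, and we write $x=(y,z)$ with $y=(y_0,\dots,y_k)$. Thus $\Gamma_n=\{z\le\|y\|_1\}$. Let $\mathbf e_0$ be the first basis vector of the $y$-space, and set
$$M_j\doteq20^{\,k+1-j}\quad(1\le j\le k+1),\qquad M_0\doteq M_1,\qquad U\doteq\prod_{j=0}^k[-M_j,M_j].$$
For an integer $q\ge1$, define
$$S_1^q(h)\doteq\omega(h),\qquad S_j^q(h)\doteq2\sum_{l=1}^qS^q_{j-1}(2^{-l}h).$$

The following lemma builds nested loops on the boundary. It also builds a density $\mu$, which will act as a multiplier for the constraint. The sign of a vector is taken componentwise.

**Lemma 4.2.** *Let $1\le j\le k$, $q\ge1$ and $h>0$. Let $G$ be an affine bijection from an interval $I$ onto $[h,2h]$, with $|G'|\le2M_{j+1}$. There are a Lipschitz curve $y:I\to\mathbb R^{j+1}$ and a step function $\mu\ge0$ on $I$ such that, with $P(s)\doteq-\int_{\min I}^s\mu\operatorname{sgn}y$:*

- (a) *$\|y\|_1=G$, $|y_i'|\le M_i$ for all $i$, and $y=G\mathbf e_0$ at both endpoints of $I$.*
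- (b) *No component of $y$ vanishes on the closed support of $\mu$. Moreover $\int_I\mu=S_j^q(h)$ and $P(\max I)=0$.*
- (c) *$P_i\,y_i'=M_i|P_i|$ almost everywhere, for $2\le i\le j$.*
- (d) *The functions $\mu,P_0,P_1$ vanish outside the interiors of finitely many nonoverlapping intervals $I'\subset I$. On each of these, $\mu\le M_1\,\omega(|I'|)/|I'|$.*

*Proof.* We argue by induction on $j$. Note that $|I|=h/|G'|\ge h/(2M_{j+1})$.

**1.** Let $j=1$. Set $y=G\gamma$, where $\gamma$ runs once at constant speed around the square $\{|\gamma_0|+|\gamma_1|=1\}$, starting and ending at $\mathbf e_0$. Then $|y_i'|\le|G'|+8h/|I|\le18M_2\le M_1$.

The curve spends one quarter of $I$ in each quadrant. Let $\mu=2\omega(h)/|I|$ on the middle half of each quarter, and $\mu=0$ elsewhere. The four sign vectors sum to zero, so (b) holds. By concavity $\omega(h)\le2M_2\,\omega(|I|)$, which gives (d) with $I'=I$.

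**2.** Let $j\ge2$. The component $y_j$ starts from $0$ and moves with speed $M_j$ in three phases: it rises until it meets $G$, falls until it meets $-G$, and rises back to $0$. Afterwards it stays at $0$. The motion takes a time at most $8h/M_j<|I|$.

The function $\tilde G\doteq G-|y_j|$ is nonnegative, and $|\tilde G'|\le2M_j\le M_0$. During the fall, $\tilde G$ first increases affinely from $0$ to a value larger than $h$, while $y_j>0$. It then decreases affinely to $0$, while $y_j<0$.

In each of these two parts of the fall, and for $l=1,\dots,q$, take the interval on which $\tilde G\in[2^{-l}h,2^{1-l}h]$. On these $2q$ intervals, define $(y_0,\dots,y_{j-1})$ and $\mu$ by the induction hypothesis applied to $\tilde G$. Elsewhere, put $(y_0,\dots,y_{j-1})=\tilde G\mathbf e_0$ and $\mu=0$.

The components $P_0,\dots,P_{j-1}$ vanish at the ends of each of these intervals, so only the assertions about $P_j$ remain to be checked. The two parts of the fall carry the same mass, and $\operatorname{sgn}y_j$ is $+1$ on the first and $-1$ on the second. Hence $P_j\le0$, and $P_j$ vanishes outside the fall. During the fall $y_j'=-M_j$, which proves (c). $\square$

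*Proof of Theorem 4.1.* **1. The curve.** By monotone convergence,
$$\sum_{l\ge1}\ \lim_{q\to\infty}S_k^q(2^{-l})=2^{k-1}\sum_{p\ge k}\binom{p-1}{k-1}\,\omega(2^{-p}).$$
The right hand side is infinite, because $(D_{k-1})$ fails. We can therefore choose integers $q_l$ so that the numbers $A_l\doteq S_k^{q_l}(2^{-l})$ have infinite sum.

On $I_l\doteq[2^{-l},2^{1-l}]$, apply Lemma 4.2 with $j=k$, $q=q_l$ and $G(s)=s$. Call $\mu_l$ the resulting density. Join the curves together, put $y(0)=0$, and put $y(s)=(2s-1)\mathbf e_0$ on $[1,2]$. Then $y$ is Lipschitz, $y'\in U$, $(y(s),s)\in\Omega$ for all $s\in[0,2]$, and $(y(2),2)\in\operatorname{Int}\Omega$.

Write $\xi\doteq\operatorname{sgn}y$. By (a) and (b), there is a nonincreasing sequence $\beta_l\in\,]0,1]$ such that
$$s\in\operatorname{supp}\mu_l,\quad|d|<\beta_l,\quad(y(s),s)+d\in\Omega\quad\Longrightarrow\quad\langle(-\xi(s),1),d\rangle\le0.\tag{4.2}$$

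**2. The adjoint arc.** Let $M\doteq2\max_{u\in U}|(u,1)|$, and let $c\in\,]0,1]$ be a small constant, fixed in Step 3. Given numbers $c_l\in\{0,c\}$, define
$$m_0=1,\qquad m_l=\frac{m_{l-1}}{1+c_lA_l}.$$
We choose integers $0=b_0<a_1<b_1<a_2<\cdots$ and the numbers $c_l$ inductively.

- Put $c_l=c$ for $b_{i-1}<l\le a_i$, with $a_i$ so large that $m_{a_i}\le i^{-2}$. This is possible because $\sum A_l=\infty$.
- Put $c_l=0$ for $a_i<l\le b_i$, with $b_i$ so large that $\varepsilon_i\doteq2^{-b_i}$ satisfies
$$i\,\varepsilon_i\le\beta_{a_i}^2/(4M).\tag{4.3}$$

Let $\mu\doteq c_lm_l\mu_l$ on $I_l$, and $\mu\doteq0$ on $[1,2]$. For $s\in\,]0,2]$ define
$$p(s)=(P(s),m(s))\doteq\Big(\int_s^2\mu\,\xi,\ \ 1-\int_s^2\mu\Big).$$
Then $p'=\mu\,(-\xi,1)$, $p(2)=(0,1)$ and $p(2^{-l})=(0,m_l)$. On $I_l$ we have $m\ge m_l$, and $P$ is $c_lm_l$ times the function of Lemma 4.2.

**3. The dynamics.** Set
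$$H\doteq m+\sum_{j=2}^kM_j|P_j|,\qquad\vartheta\doteq\frac1H\,(P_0,P_1,0,\dots,0),\qquad\vartheta(0)\doteq0.$$
Let $I'\subset I_l$ be one of the intervals in (d). On $I'$ we have $H\ge m_l$ and
$$|P'|+|H'|\le C\mu\le Cc\,m_l\,\omega(|I'|)/|I'|,$$
where the constants $C$ depend only on $n$ and $\omega(1)$. Hence $|\vartheta|\le Cc$ and $|\vartheta'|\le Cc\,\omega(|I'|)/|I'|$ on $I'$. By concavity of $\omega$,
$$|\vartheta(s)-\vartheta(s')|\le Cc\,\omega(|s-s'|)\tag{4.4}$$
for $s,s'\in I'$. Since $\vartheta$ vanishes outside the interiors of these intervals, (4.4) holds on all of $[0,2]$ after doubling $C$.

For small $c$ we have $|\langle\vartheta,u\rangle|\le1/2$ on $U$. Then
$$t(s)\doteq\int_s^2\big(1+\langle\vartheta,y'\rangle\big)$$
is a decreasing bi-Lipschitz map of $[0,2]$ onto some $[0,T]$, with $T\ge1$. Let $s(t)$ be its inverse, and define
$$f(t,u)\doteq-\frac{(u,1)}{1+\langle\vartheta(s(t)),u\rangle},\qquad F(t)\doteq f(t,U),\qquad x^*(t)\doteq\big(y(s(t)),s(t)\big).$$

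The set $F(t)$ is a projective image of a box, hence a convex polytope, and it lies in $M\overline B$. It contains $(0,-1)$. This gives (A5), because $\Omega$ is the hypograph of a Lipschitz function. By (4.4), for small $c$,
$$|f(t,u)-f(t',u)|\le\tfrac12\,\omega(|t-t'|).\tag{4.5}$$
Finally $\dot x^*(t)=f(t,y'(s(t)))$, so $x^*$ is a feasible $F$-trajectory.

For $u\in U$ we have $\langle P,u\rangle+m\le H\,(1+\langle\vartheta,u\rangle)$. By (c), equality holds for $u=y'$. Therefore
$$\langle p(s(t)),\,v-\dot x^*(t)\rangle\ge0\qquad\text{for all }v\in F(t)\text{ and a.e. }t.\tag{4.6}$$

**4. The lower bound.** Suppose that a feasible $x$ with $x(0)=x^*(0)+(0,\varepsilon_i)$ violates (4.1), and let $d=x-x^*$. The function $d$ is $2M$-Lipschitz. If $|d|$ reached $\beta_{a_i}$, the integral in (4.1) would be at least $\beta_{a_i}^2/(4M)$, and (4.1) would follow from (4.3). So $\|d\|_{\mathbf L^\infty}<\beta_{a_i}$.

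On $[\varepsilon_i,2]$, the density $\mu$ is carried by the supports of the $\mu_l$ with $l\le a_i$. By (4.2), (4.6) and $\dot s<0$,
$$\frac d{dt}\langle p(s(t)),d(t)\rangle=\dot s\,\mu\,\langle(-\xi,1),d\rangle+\langle p,\dot d\rangle\ge0\qquad\text{a.e. on }[0,t(\varepsilon_i)].$$
The scalar product equals $\varepsilon_i$ at $t=0$, while $|p(\varepsilon_i)|\le i^{-2}$. Thus $|d(t(\varepsilon_i))|\ge i^2\varepsilon_i$. Since $T-t(\varepsilon_i)\le2\varepsilon_i$, we get $|d(T)|\ge(i^2-4M)\,\varepsilon_i$. For large $i$ this implies (4.1), a contradiction. $\square$

**Corollary 4.3.** *For a modulus $\omega$, the following statements are equivalent.*

- (a) *$\omega$ satisfies* (1.2).
- (b) *In every dimension, for every $T,r_0>0$, every tame $\Omega$ and every $F$ satisfying* (A1)–(A6) *with this $\omega$, question* **Q** *has a positive answer with one constant $K$ for all $x^*$ and all $x_0\in\Omega\cap r_0\overline B$.*
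- (c) *Statement* (b) *holds for the sets $\Gamma_n$, convex valued $F$ independent of $x$, $\zeta=0$, and feasible $x^*$.*

*Proof.* Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is trivial. If (a) fails, then $(D_{n-3})$ fails for some $n$, and Theorem 4.1 contradicts (c). $\square$

*Remark 4.1.* The same argument shows that tameness cannot be omitted, in the spirit of the counterexamples of [6]. Suppose only that $\omega(r)/r\to\infty$ as $r\to0$, and take $k=1$. Divide each $I_l$ into equal intervals $I'$ so short that $A_l\doteq2^{-l}\omega(|I'|)/|I'|\ge1$. On $]0,1]$, let $\psi$ be the distance to the set of their endpoints, and put $\psi=0$ elsewhere. Take
$$\Omega=\{z\le y_0-|y_1-\psi(y_0)|\}\subset\mathbb R^3,\qquad y(s)=(s,\psi(s))\ \text{ for }s\le1,\qquad\xi=(0,\psi').$$
Let $\mu_l=2\omega(|I'|)/|I'|$ on the middle half of each half of each $I'$, and $\mu_l=0$ elsewhere.

Then $\int\mu_l=A_l$, and (d) holds with $\xi$ in place of $\operatorname{sgn}y$. Condition (4.2) holds too, because $d_0-|d_1-\psi'd_0|\le\psi'd_1$ when $\psi'=\pm1$. Steps 2–4 now apply without change. They give the conclusion of Theorem 4.1 on this Lipschitz domain.

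## 5. Hamilton–Jacobi–Bellman equations with tame state constraints

For $(t,x)\in[0,T]\times\Omega$, the Value Function of the Bolza Problem is
$$V(t,x)\doteq\inf\Big\{g(y(T))+\int_t^Tf_0(s,y(s),u(s))\,ds\Big\}.$$
The infimum is taken over measurable controls $u(s)\in U$ for which the solution of $\dot y=f(s,y,u)$, $y(t)=x$, remains in $\Omega$. We assume the following.

- **(H1)** $U\subset\mathbb R^m$ is nonempty and compact. The maps $f$ and $f_0\ge0$ are bounded and continuous, and $(f,f_0)$ is $L$-Lipschitz in $x$.
- **(H2)** $|(f,f_0)(t,x,u)-(f,f_0)(s,x,u)|\le\omega(|t-s|)$ for a modulus $\omega$.

**Theorem 5.1.** *Let $\Omega$ be tame, let $g$ be locally Lipschitz, and assume* (H1), (H2) *and* (A5) *for $F=f(\cdot,\cdot,U)$. If $\omega$ satisfies* (1.2), *then $V$ is finite and locally Lipschitz on $[0,T]\times\Omega$. If $\omega$ does not satisfy* (1.2), *then for some $n$ there are such data, with $\Omega=\Gamma_n$, for which $V(0,\cdot)$ is not locally Lipschitz in $\operatorname{Int}\Omega$.*

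*Proof.* Assume (1.2). Theorem 3.1 applies to the multifunction $(f,f_0)(t,x,U)$ and the tame set $\Omega\times\mathbb R$. By measurable selection, the trajectories of this multifunction are generated by controls. Hence $V$ is finite. Moreover, every feasible process from $(t,x_1)$ can be replaced by one from $(t,x_2)$ at an additional cost of at most $C|x_1-x_2|$, uniformly for $x_1,x_2$ in a bounded set.

For $t<t'$, a feasible process moves by $O(t'-t)$ on $[t,t']$ and incurs a cost $O(t'-t)$. Dynamic programming and the Lipschitz bound in $x$ then give $|V(t,x)-V(t',x)|\le C(t'-t)$.

If (1.2) fails, take $f$ and $x^*$ from the proof of Theorem 4.1, and set
$$f_0=c'\min\{1,|x-x^*(t)|\},\qquad g=c'|x-x^*(T)|.$$
Since $\omega(r)\ge r\,\omega(T)/T$ on $[0,T]$, (4.5) gives (H2) for small $c'>0$. We have $V(0,x^*(0))=0$, whereas $V(0,x^*(0)+(0,\varepsilon_i))\ge c'\,i\,\varepsilon_i$ for large $i$. $\square$

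We finally turn to discontinuous terminal costs, using the notion of solution adopted in [11].

**Definition.** A lower semicontinuous function $W:[0,T]\times\Omega\to\mathbb R\cup\{+\infty\}$ is a *lower semicontinuous solution* of the Hamilton–Jacobi–Bellman equation if $W(T,\cdot)=g$ and the following holds for all $t$ outside a null set. Whenever $W(t,x)<\infty$ and $(p_t,p_x,q)$ lies in the negative polar of the Bouligand tangent cone to the epigraph of $W$ at $(t,x,W(t,x))$,
$$\min_{u\in U}\big\{p_t+\langle p_x,f(t,x,u)\rangle-q\,f_0(t,x,u)\big\}\le0,\qquad\text{with equality if }x\in\operatorname{Int}\Omega.\tag{5.1}$$

Put $\mathcal V_W(t)\doteq\{(x,w)\in\Omega\times\mathbb R\mid w\ge W(t,x)\}$. For a compact set $\mathcal K$, let $e_{\mathcal K}(s,t)$ be the supremum of the distance to $\mathcal V_W(t)$ over $\mathcal V_W(s)\cap\mathcal K$, taken to be zero if this set is empty. The map $\mathcal V_W$ is *absolutely continuous* if, for every $\mathcal K$, the sums $\sum_i\max\{e_{\mathcal K}(s_i,t_i),e_{\mathcal K}(t_i,s_i)\}$ over finite families of disjoint intervals $[s_i,t_i]$ tend to zero with their total length.

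**Theorem 5.2.** *Let $\Omega$ be compact and tame, and assume* (H1), (H2) *and* (1.2). *Suppose moreover that:*

- *the sets $\{(f,f_0+r)(t,x,u)\mid u\in U,\ r\ge0\}$ are convex;*
- *$g:\Omega\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and not identically $+\infty$, and each $x$ with $g(x)<\infty$ is the limit of points $x_i\in\operatorname{Int}\Omega$ with $g(x_i)\to g(x)$;*
- *for some $\rho>0$ and each $(t,x)\in[0,T]\times\partial\Omega$, there is $u\in U$ with $\langle\xi,f(t,x,u)\rangle\ge\rho$ for all $\xi\in N_\Omega(x)\cap S^{n-1}$.*

*Then $V$ is the only lower semicontinuous solution $W$ for which $\mathcal V_W$ is absolutely continuous.*

*Proof.* **1.** Propositions 4.2–4.6 of [11] are established for a compact set $\Omega$, under hypotheses implied by ours. They show that $V$ is a lower semicontinuous solution, that $\mathcal V_V$ is absolutely continuous, and that $V\le W$ for every $W$ with these two properties. It remains to prove $W\le V$. We follow the plan of [11, Prop. 4.7], with Theorem 3.1 supplying the interior trajectories.

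Take a feasible process $(x^*,u^*)$ on $[t_0,T]$ with finite cost, and let $w^*(t)$ be its cost on $[t,T]$. Choose interior points $x_i\to x^*(T)$ with $g(x_i)\to g(x^*(T))$. Apply Theorem 3.1 on $\Omega\times\mathbb R$, in reversed time. We obtain controls $u_i$ and solutions $z_i=(y_i,w_i)$ of
$$\dot z_i=(f,-f_0)(t,y_i,u_i),\qquad z_i(T)=(x_i,g(x_i)),$$
such that $y_i([t_0,T])\subset\operatorname{Int}\Omega$ and $z_i\to(x^*,w^*)$ uniformly.

**2.** Fix $i$ and $0<c<\min_t\operatorname{dist}(y_i(t),\partial\Omega)$. The function
$$\psi(t)\doteq\min\{c,\operatorname{dist}(z_i(t),\mathcal V_W(t))\}$$
is absolutely continuous, and $\psi(T)=0$.

Let $t$ be a time at which $\psi$ and $z_i$ are differentiable, the equation for $z_i$ and (5.1) hold, and $0<\psi(t)<c$. Let $\bar z=(\bar x,\bar w)$ be a point of $\mathcal V_W(t)$ nearest to $z_i(t)$, and put $\pi=z_i(t)-\bar z$. Then $\bar x\in\operatorname{Int}\Omega$.

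The function $(t',z')\mapsto|z_i(t')-z'|^2-\psi(t')^2$ is nonnegative on the epigraph of $W$ and vanishes at $(t,\bar z)$. Hence $(\psi\dot\psi-\langle\pi,\dot z_i\rangle,\ \pi)$ lies in the polar of the tangent cone at $(t,\bar z)$. This cone contains the tangent cone at $(t,\bar x,W(t,\bar x))$. So the equality in (5.1) gives
$$\psi\dot\psi\ge\big\langle\pi,\ \dot z_i-(f,-f_0)(t,\bar x,u_i(t))\big\rangle\ge-L\psi^2.$$
Since $\dot\psi=0$ almost everywhere on the set where $\psi\in\{0,c\}$, the function $e^{Lt}\psi(t)$ is nondecreasing. Therefore $\psi\equiv0$.

**3.** We have shown that $W(t_0,y_i(t_0))\le w_i(t_0)$. Lower semicontinuity yields $W(t_0,x^*(t_0))\le w^*(t_0)$. Taking the infimum over feasible processes gives $W\le V$. $\square$
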